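# HADAMARD'S FORMULA AT ALMOST EVERY SHAPE FOR SYMMETRIC ELLIPTIC SYSTEMS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the boundary formula for the shape derivative needs no regularity of the coefficients, once a null set of shapes is discarded. The state solves a symmetric coercive second order system with bounded measurable coefficients. The boundary condition is of Dirichlet type or, for pointwise positive definite coefficients and a positive zero order term, of Neumann type. The cost is the integral of a function of the position and the state whose derivative in the state is Lipschitz. Along a family of Lipschitz domains swept out by a transversal flow, the cost is absolutely continuous. At almost every member of the family it is differentiable in the direction of every Lipschitz velocity field, and Hadamard's formula holds. The material derivative may fail to exist at every member. We also treat an $L^1$ observation for scalar Dirichlet problems, and the Dirichlet minimum of a differentiable convex energy with power growth.

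**Key words.** shape sensitivity analysis, Hadamard formula, measurable coefficients, minimax

**AMS(MOS) subject classifications.** 49Q12, 35J57, 35R05

**1. Introduction.** A cost function which depends on a domain $\Omega$ through an elliptic problem is the Min Max of a Lagrangian. Delfour and Zolésio [1] showed how to obtain its shape derivative from this fact. The domain is moved by the flow $T_s$ of a velocity field $V$. The Lagrangian is then transported back to $\Omega$ and differentiated in $s$, with the state $y$ and the adjoint state $p$ frozen.

Their examples are of two kinds. In one, the domain is fixed and the coefficient is only bounded and measurable. In the other, the domain moves and the coefficients are constant. A body to be cut out of a given heterogeneous medium $A(x)$ has both features, and then the method breaks down. The transported Lagrangian contains $A\circ T_s$, which need not have a derivative. Moreover the expected boundary formula multiplies the boundary values of two gradients which are only known to be square integrable in $\Omega$.

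We show here that the formula is nevertheless true at almost every shape. Let $y$ solve the symmetric system $-\operatorname{div}(A\nabla y)+cy=f$, with $A$ bounded and measurable, and let $J(\Omega)=\int_\Omega F(x,y)\,dx$. Let $\Omega_t$, $0\le t\le1$, be Lipschitz domains swept out by a transversal flow. Under the coercivity and growth hypotheses of § 2, we prove the following.

- For almost every $t$, the gradients of $y$ and $p$ have strong $L^2$ traces on $\Gamma_t=\partial\Omega_t$.
- For the same $t$ and all Lipschitz velocity fields,
$$dJ(\Omega_t;V)=\int_{\Gamma_t}\big[F(x,y)+(cy-f)\cdot p+\varepsilon\,A\nabla y\cdot\nabla p\big]\,V(0)\cdot\nu\,d\Gamma, \tag{1}$$
where $\varepsilon=-1$ for the Dirichlet condition and $\varepsilon=1$ for the Neumann condition.
- The function $t\to J(\Omega_t)$ is absolutely continuous. So the exceptional shapes carry no variation of the cost, and (1) can be integrated.

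Formulas of this type go back to Hadamard [1]. The later developments of the Lagrangian method weaken the hypotheses on the state (cf. Ito, Kunisch, and Peichl [1], Sturm [1], Laurain, Lopes, and Nakasato [1], and, for minima of convex energies, Bouchitté, Fragalà, and Lucardesi [1]). They all differentiate the transported functional. For measurable coefficients, the earlier results known to us are stability estimates of Hölder type (cf. Davies [1]).

There is a real obstruction. Caffarelli, Fabes, and Kenig [1] and Modica and Mortola [1] constructed scalar equations whose conormal derivative on a given smooth boundary is a singular measure. Conditions which exclude this on a given boundary restrict the oscillation of $A$ near it (cf. Jerison and Kenig [1], Kenig and Pipher [1], David, Gloria, Qi, and Mayboroda [1]). We impose no such condition. The proof of the main result uses no maximum principle, and it applies to clamped bodies in linear elasticity.

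In § 2 we confine the deformation to a boundary layer and prove (1) when the gradients have traces. In § 3 we construct the traces for a fixed right-hand side by comparing the left and right derivatives of the energy. The idea of drawing estimates from the almost everywhere differentiability of a monotone value is due to Struwe [1], and the layer computations resemble those of reinforcement problems (cf. Acerbi and Buttazzo [1]). In § 4 we treat the adjoint state, whose right-hand side moves with $t$, and give the main result. Its limits are discussed there: it covers neither traction-free elasticity nor costs which depend on $\nabla y$. Two further examples are given in § 5.

*Notation.* States take their values in $\mathbb R^m$, and their gradients are $m\times n$ matrices. A dot denotes the Euclidean product of vectors or matrices, and $b\otimes\nu$ is the matrix $(b_i\nu_j)$. The outer unit normal is $\nu$. The norm of $L^2(U)$ is written $\|\cdot\|_U$, whether $U$ is an open set or a surface. Unless stated otherwise, constants $C$ may depend on the data and on $V$, but not on $t$, $s$, or $h$.

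**2. Derivative of the Min Max across a boundary layer.**

**2.1. The problem.** We use three hypotheses.

(H1) $\Omega_0\subset\mathbb R^n$ is a bounded Lipschitz domain, $Z\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, and $Z\cdot\nu$ is bounded below by a positive constant a.e. on $\partial\Omega_0$. We denote by $X_t$ the flow of $Z$ and set $\Omega_t=X_t(\Omega_0)$, $\Gamma_t=\partial\Omega_t$.

(H2) $A$ is a bounded measurable field on $\mathbb R^n$ of symmetric linear maps of $\mathbb R^{m\times n}$, $c\ge0$ is a constant, and $f\in L^2_{\rm loc}$. For some $\alpha>0$, one of the following holds:

- (D) $H(\Omega)=H^1_0(\Omega)$, and $\int A\nabla\varphi\cdot\nabla\varphi\,dx\ge\alpha\int|\nabla\varphi|^2dx$ for all $\varphi\in H^1(\mathbb R^n)$;
- (N) $H(\Omega)=H^1(\Omega)$, $c>0$, and $A(x)P\cdot P\ge\alpha|P|^2$ for all $x$ and $P$.

(H3) $F(x,z)$ is measurable in $x$ and differentiable in $z$. The derivative $F_z$ is Lipschitz in $z$, uniformly in $x$. Moreover $F(\cdot,0)\in L^1_{\rm loc}$ and $F_z(\cdot,0)\in L^2_{\rm loc}$.

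Every bounded Lipschitz domain admits a field $Z$ as in (H1) (Grisvard [1, Lemma 1.5.1.9]). By Korn's inequality, (D) includes linear elasticity. Put
$$a_U(\varphi,\psi)=\int_U[A\nabla\varphi\cdot\nabla\psi+c\,\varphi\cdot\psi]\,dx. \tag{1}$$
The state $y=y(\Omega)$ and the adjoint state $p$ are the elements of $H(\Omega)$ such that
$$a_\Omega(y,\psi)=\int_\Omega f\cdot\psi\,dx,\qquad a_\Omega(p,\psi)=-\int_\Omega F_z(x,y)\cdot\psi\,dx\qquad\forall\psi\in H(\Omega). \tag{2}$$
The cost is $J(\Omega)=\int_\Omega F(x,y)\,dx$.

A *velocity field* is a bounded continuous field $V(s,x)$ which is Lipschitz in $x$, uniformly in $s$. Its flow is $T_s$, with $T_0=\mathrm{id}$. The shape derivative $dJ(\Omega;V)$ is the two-sided derivative of $J(T_s(\Omega))$ at $s=0$.

**2.2. Layers and traces.** In local coordinates which straighten $Z$, the surfaces $\Gamma_t$ are the vertical translates of one Lipschitz graph. Hence the $\Omega_t$ increase. The function $\tau$ equal to $t$ on $\Gamma_t$ for $|t|\le2$, to $-2$ in $\Omega_{-2}$, and to $2$ outside $\Omega_2$ is Lipschitz. The function $\theta=Z\cdot\nu$ on $\Gamma_t$ lies between two positive constants. In the coordinates $x=X_r(\xi)$, $\xi\in\Gamma_t$,
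$$dx=(1+O(r))\,\theta(\xi)\,d\Gamma\,dr,\qquad\nabla\tau(x)=\nu(\xi)/\theta(\xi)+O(r). \tag{3}$$

For $-2\le s<t\le2$ let $S(s,t)=\Omega_t\setminus\overline{\Omega_s}$. The trace theorem gives
$$\|v\|_{\Gamma_s}\le C\|v\|_{H^1(\Omega_t)},\qquad\|v\|_{S(s,t)}\le C(t-s)^{1/2}\|v\|_{H^1(\Omega_t)}. \tag{4}$$
For $v\in H_0^1(\Omega_t)$, integration along the flow gives
$$\|v\|_{\Gamma_s}\le C(t-s)^{1/2}\|\nabla v\|_{S(s,t)},\qquad\|v\|_{S(s,t)}\le C(t-s)\|\nabla v\|_{S(s,t)}. \tag{5}$$

Fix $t$. For a function $w$ and $h>0$, define
$$w^h(\xi,r)=w(X_{hr}(\xi)),\qquad\xi\in\Gamma_t .$$
We say that $w$ has the $L^q$ *trace* $\gamma\in L^q(\Gamma_t)$ if $w^h\to\gamma$ in $L^q(\Gamma_t\times\,]-1,0[)$ as $h\to0$. The trace is *two-sided* if this holds on $\Gamma_t\times\,]-1,1[$.

A function of $H^1(\Omega_t)$ has its usual trace in this sense. A fixed $w\in L^q_{\rm loc}$ has the two-sided trace $w|_{\Gamma_t}$ for almost every $t$. This is Lebesgue's differentiation theorem for the map $t\to w\circ X_t\in L^q(\Gamma_0)$.

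We call $t$ *regular* if this last property holds in $L^2$ for $A$, $f$, and $F_z(\cdot,0)$, and in $L^1$ for $F(\cdot,z)$ for every rational vector $z$. Almost every $t$ is regular.

We call $u\in H(\Omega_t)$ *tame* if $\nabla u$ has an $L^2$ trace $\gamma$ which satisfies the boundary condition pointwise:
$$\gamma=(\gamma\nu)\otimes\nu\quad\text{in case (D)},\qquad(A\gamma)\nu=0\quad\text{in case (N)}.$$
The trace is then also written $\nabla u$. Lebesgue's theorem says nothing about the tameness of $y(\Omega_t)$, since this function changes with $t$.

**2.3. The derivative.** Let $\Lambda=1+|f|^2+|F(\cdot,0)|+|F_z(\cdot,0)|^2$.

PROPOSITION 1. *Assume* (H1)–(H3). *Let $V$ be a velocity field, let $0\le t\le1$, and let $y,p$ solve* (2) *on $\Omega_t$.*

(i) *There are $M_0,s_0,C>0$, independent of $t$, such that for $|s|\le s_0$ and $h=M_0|s|$,*
$$|J(T_s(\Omega_t))-J(\Omega_t)|\le C\int_{S(t-h,t)}(|\nabla y|^2+|\nabla p|^2)\,dx+C\int_{S(t-2h,t+2h)}\Lambda\,dx. \tag{6}$$

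(ii) *If $t$ is regular and $y$ and $p$ are tame, then $dJ(\Omega_t;V)$ exists and is given by* (1.1).

*Proof.* (i) Write $\Omega=\Omega_t$ and $\Gamma=\Gamma_t$. For $M\ge M_0$ let $h=M|s|$, $S=S(t-h,t)$, and $S'=S(t-2h,t+2h)$. Define
$$\Psi=\mathrm{id}+(1-|\tau-t|/h)_+\,(T_s-\mathrm{id}),\qquad B=D\Psi .$$
The supremum and the Lipschitz constant of $T_s-\mathrm{id}$ are $O(s)$. So $\Psi-\mathrm{id}$ has Lipschitz constant at most $C/M+C|s|$. For $M_0$ large and $s$ small this is at most $1/2$, the map $\Psi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $\Psi(S)\subset S'$.

The homeomorphisms $\Psi$ and $T_s$ agree on $\Gamma$. They therefore have the same Brouwer degree on $\Omega$, and $\Psi(\Omega)=T_s(\Omega)$. On $\Omega\setminus S$ we have $\Psi=\mathrm{id}$.

We transport the Lagrangian by $\Psi$ instead of $T_s$. For $u,v\in H(\Omega)$ let
$$G_s(u,v)=\int_\Omega\big[F(\Psi,u)+A(\Psi)(\nabla u\,B^{-1})\cdot(\nabla v\,B^{-1})+(cu-f(\Psi))\cdot v\big]\det B\,dx,$$
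and let $G_0$ correspond to $\Psi=\mathrm{id}$. With $u_s=y(T_s(\Omega))\circ\Psi$,
$$J(T_s(\Omega))=\operatorname*{Min}_u\operatorname*{Sup}_vG_s(u,v)=G_s(u_s,p),\qquad J(\Omega)=G_0(y,p).$$

Let $R,R^*\in H(\Omega)'$ be the derivatives of $G_s$ with respect to $v$ and to $u$ at $(y,p)$. The corresponding derivatives of $G_0$ vanish by (2), and the integrands of $G_s$ and $G_0$ agree outside $S$. Put $A_sP=\det B\,[A(\Psi)(PB^{-1})]B^{-T}$. Using (4) for the terms of order zero, we get
$$\|R\|^2+\|R^*\|^2\le C\int_S|A_s-A|^2(|\nabla y|^2+|\nabla p|^2)\,dx+Ch\int_{S'}\Lambda\,dx. \tag{7}$$

The transported bilinear form is uniformly coercive, so $\|u_s-y\|_{H^1(\Omega)}\le C\|R\|$. By (H3),
$$G_s(u_s,p)-G_s(y,p)=R^*(u_s-y)+O(\|u_s-y\|^2_\Omega).$$
Hence
$$|J(T_s(\Omega))-G_s(y,p)|\le C(\|R\|^2+\|R^*\|^2). \tag{8}$$
Finally, $G_s(y,p)-G_0(y,p)$ is an integral over $S$ which is bounded by the right-hand side of (6). Taking $M=M_0$ proves (i).

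(ii) Fix $M$ and the sign of $s$, so that $\kappa=s/h=\pm1/M$ is fixed, and let $s\to0$. By (3), $B^h$ converges uniformly on $\Gamma\times\,]-1,0[$ to
$$B_\kappa=I+\kappa\,V(0)\otimes\nu/\theta .$$

If $w$ has the two-sided $L^q$ trace $\gamma$, then $(w\circ\Psi)^h\to\gamma$ in $L^q$. Indeed, this is clear for a continuous function $w_0$. Since $\Psi$ is uniformly bi-Lipschitz and maps $S$ into $S'$,
$$\limsup\|((w-w_0)\circ\Psi)^h\|_{L^q}\le C\|\gamma-w_0\|_{L^q(\Gamma)},$$
and the right-hand side can be made arbitrarily small.

This applies to $A$, $f$, $F_z(\cdot,0)$, and $F(\cdot,z)$ for rational $z$. It follows that $F(\Psi,y)^h\to F(\cdot,y|_\Gamma)$ in $L^1$. To see this, approximate $y|_\Gamma$ in $L^2$ by simple functions with rational values and use
$$|F(x,z)-F(x,z')|\le(|F_z(x,0)|+C|z|+C|z'|)\,|z-z'|.$$

The functions $y^h$, $p^h$, $(\nabla y)^h$, $(\nabla p)^h$ converge strongly in $L^2$. The fields $(A_s-A)^h$ are bounded and converge in measure to a field of size $O(1/M)$. So (7) and (8) give
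$$\limsup_{s\to0}\,|s|^{-1}|J(T_s(\Omega))-G_s(y,p)|\le M\cdot C_t/M^2=C_t/M,$$
where $C_t$ depends on the traces but not on $M$. Moreover
$$\frac{G_s(y,p)-G_0(y,p)}{s}\to\frac1\kappa\int_\Gamma[\Phi(B_\kappa)-\Phi(I)]\,\theta\,d\Gamma,$$
where $\Phi(B)=[F(x,y)+A(\nabla y\,B^{-1})\cdot(\nabla p\,B^{-1})+(cy-f)\cdot p]\det B$.

Let $M\to\infty$. For both signs of $s$ we obtain, with $V=V(0)$,
$$dJ(\Omega;V)=\int_\Gamma\big[\Phi(I)\,V\cdot\nu-(A\nabla p)\nu\cdot(\nabla y\,V)-(A\nabla y)\nu\cdot(\nabla p\,V)\big]\,d\Gamma .$$
In case (N) the last two products vanish. In case (D) each of them equals $(A\nabla y\cdot\nabla p)\,V\cdot\nu$. This is (1.1). □

**3. Traces of the gradient for a fixed right-hand side.** For $g\in L^2(\Omega_2)$, with norm $\|g\|$, let $u_t=u_t[g]\in H(\Omega_t)$ be the solution of
$$a_{\Omega_t}(u_t,\psi)=\int_{\Omega_t}g\cdot\psi\,dx\qquad\forall\psi\in H(\Omega_t).$$
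In this section the constants $C$ do not depend on $g$.

PROPOSITION 2. *Assume* (H1) *and* (H2). *There is $\beta\in\,]0,1[$ such that the following holds for every $g$.*

(i) *There is a nonnegative $\omega_g\in L^1(-1,1)$ such that for $-1\le s<t\le1$,*
$$\|u_t-u_s\|^2_{H^1(\Omega_s)}+\|\nabla u_t\|^2_{S(s,t)}\le\int_s^t\omega_g\le C(t-s)^\beta\|g\|^2. \tag{1}$$

(ii) *For almost every $t$, the function $u_t$ is tame.*

The proof occupies the rest of the section.

**3.1. A lemma on monotone functions.** The hypothesis below is a form of the one-sided $A_1$ condition of Sawyer [1].

LEMMA 1. *Let $e$ be nondecreasing on $[-2,2]$, let $\rho\ge0$, and let $L=e(2)-e(-2)+\|\rho\|_{L^2(-2,2)}$ be finite. Assume that for almost every $s$ and all $t\in\,]s,2]$,*
$$e(t)-e(s)\le K(t-s)\,e'(s)+\int_s^t\rho. \tag{2}$$
*Then $e$ is absolutely continuous on $[-1,1]$, and $e(t)-e(s)\le CL(t-s)^\beta$ there. The constants $C$ and $\beta\in\,]0,1[$ depend only on $K$.*

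*Proof.* Let $|t|\le1$ and $h\le1/2$. Average (2) over $s\in[t-2h,t-h]$. By monotonicity,
$$e(t)-e(t-h)\le2K\int_{t-2h}^{t-h}e'+\int_{t-2h}^t\rho. \tag{3}$$
Sum (3) over a partition of $[s,t]$ with step $h$, and let $h\to0$. This gives $e(t)-e(s)\le\int_s^t(2Ke'+2\rho)$. Since $e'$ is integrable, $e$ is absolutely continuous.

With $d(h)=e(t)-e(t-h)$, inequality (3) also gives $d(h)\le2K[d(2h)-d(h)]+L\sqrt{2h}$. Hence
$$d(h)\le\frac{2K}{2K+1}\,d(2h)+L\sqrt{2h},$$
and the Hölder estimate follows by iteration from $d(1)\le L$. □

**3.2. The Dirichlet case.** Extend $u_t$ by zero. Write $a=a_{\mathbb R^n}$ and $\|v\|_a^2=a(v,v)$. This norm is equivalent to the $H^1$ norm on $H^1_0(\Omega_2)$.

Let $e(t)=\|u_t\|_a^2\le C\|g\|^2$. For $s<t$, the function $u_s$ is the $a$-orthogonal projection of $u_t$ on $H_0^1(\Omega_s)$, so
$$e(t)-e(s)=\|u_t-u_s\|_a^2. \tag{4}$$
Define the flux $\mu_s(v)=\int_{\Omega_s}g\cdot v\,dx-a(u_s,v)$ for $v\in H^1(\mathbb R^n)$. Then
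$$a(u_t-u_s,v)=\mu_s(v)+\int_{S(s,t)}g\cdot v\,dx\qquad\forall v\in H^1_0(\Omega_t). \tag{5}$$

For $\psi\in C_c^\infty(\mathbb R^n)$ let
$$\psi_{s,t}=\min\{t-s,(t-\tau)_+\}\,\psi\in H^1_0(\Omega_t).$$
This function equals $(t-s)\psi$ in $\Omega_s$. Its gradient is $-1_{S(s,t)}\,\psi\otimes\nabla\tau+O(t-s)$.

Fix $t\in\,]-2,2[$ at which $e$ is differentiable and $A$ has the two-sided trace $A|_{\Gamma_t}$. Almost every $t$ qualifies. On $L^2(\Gamma_t)$ define
$$Q(b,b')=\int_{\Gamma_t}A(b\otimes\nu)\cdot(b'\otimes\nu)\,\theta^{-1}d\Gamma .$$
By (2.3), as $h\to0^+$,
$$\|\psi_{t,t+h}\|_a^2=hQ(\psi,\psi)+o(h),\qquad\|\psi_{t-h,t}\|_a^2=hQ(\psi,\psi)+o(h). \tag{6}$$
Applying (D) to $\psi_{t,t+h}$ gives $Q(\psi,\psi)\ge\alpha\int_{\Gamma_t}|\psi|^2\theta^{-1}d\Gamma$. So $Q$ is an inner product equivalent to that of $L^2(\Gamma_t)$, uniformly in $t$.

*Step 1: the flux is square integrable.* Let $w=u_{t+h}-u_t$, so that $\|w\|_a^2=he'(t)+o(h)$. By (5),
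$$a(w,\psi_{t,t+h})=h\mu_t(\psi)+o(h). \tag{7}$$
The Cauchy–Schwarz inequality and (6) give $|\mu_t(\psi)|^2\le e'(t)Q(\psi,\psi)$. Hence there is $b\in L^2(\Gamma_t)$ with
$$\mu_t(v)=Q(b,v)\quad\forall v\in H^1(\mathbb R^n),\qquad Q(b,b)\le e'(t).$$

*Step 2: proof of* (i). For any $h\le2-t$, take $v=w$ in (5):
$$\|w\|_a^2=Q(b,w)+\int_{S(t,t+h)}g\cdot w\,dx. \tag{8}$$
By (2.5), the right-hand side is at most $C(h^{1/2}\|b\|_{\Gamma_t}+h\|g\|)\|w\|_a$. So
$$e(t+h)-e(t)\le Ch\,e'(t)+Ch^2\|g\|^2 .$$
Lemma 1 applies with $\rho=C\|g\|^2$. By (4), assertion (i) holds with $\omega_g=Ce'$.

*Step 3: the derivative from the right equals $Q(b,b)$.* Let $S=S(t,t+h)$. By (2.5), $\|w\|_{\Gamma_t}=O(h)$ and $\|w\|_S=O(h^{3/2})$. The field $\Sigma=A(\psi\otimes\nabla\tau)$ has the two-sided trace $A(\psi\otimes\nu)/\theta$, and
$$a(w,\psi_{t,t+h})=-\int_S\Sigma\cdot\nabla w\,dx+o(h).$$
For a smooth field $\Sigma_0$, Green's formula gives
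$$-\int_S\Sigma_0\cdot\nabla w\,dx=\int_{\Gamma_t}\Sigma_0\nu\cdot w\,d\Gamma+o(h).$$
Replacing $\Sigma_0$ by $\Sigma$ changes each side by $O(h)\,(\|\Sigma-\Sigma_0\|_{\Gamma_t}+o(1))$. Since $\Sigma_0$ is arbitrary,
$$a(w,\psi_{t,t+h})=Q(\psi,w)+o(h).$$
Comparison with (7) shows that the bounded family $w/h$ converges weakly to $b$ in $L^2(\Gamma_t)$. Dividing (8) by $h$ gives $e'(t)=Q(b,b)$.

*Step 4: the derivative from the left gives the trace.* Let $w^-=u_t-u_{t-h}$. Since $e$ is differentiable at $t$, Step 3 and (4) give $\|w^-\|_a^2=hQ(b,b)+o(h)$. In particular $\mu_{t-h}(\psi)\to\mu_t(\psi)$. So (5) gives
$$a(w^-,\psi_{t-h,t})=h\mu_{t-h}(\psi)+o(h)=hQ(b,\psi)+o(h).$$
Together with (6), this yields
$$h^{-1}\|w^--\psi_{t-h,t}\|_a^2\to Q(b-\psi,b-\psi).$$
But $w^-=u_t$ on $S(t-h,t)$. By coercivity,
$$\limsup_{h\to0}\,h^{-1}\|\nabla u_t+\psi\otimes\nabla\tau\|^2_{S(t-h,t)}\le C\|b-\psi\|^2_{\Gamma_t}.$$
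Letting $\psi\to b$ in $L^2(\Gamma_t)$ shows that $\nabla u_t$ has the trace $-b\otimes\nu/\theta$. So $u_t$ is tame.

**3.3. The Neumann case.** Let $E_U(v)=a_U(v,v)-2\int_Ug\cdot v\,dx$. Let $e_0(t)=E_{\Omega_t}(u_t)$ be the minimum of $E_{\Omega_t}$. For $s<t$ and $v\in H^1(\Omega_t)$,
$$E_{\Omega_t}(v)=e_0(s)+a_{\Omega_s}(v-u_s,v-u_s)+E_{S(s,t)}(v). \tag{9}$$

Put $\rho(r)=C_0\|g\|(\|g\|+\|g\|_{\Gamma_r})$, so that $\|\rho\|_{L^2}\le C\|g\|^2$. By (2.4) we can choose $C_0$ so that $2\int_{S(s,t)}|g||u_t|\,dx\le\int_s^t\rho$. Define $e(t)=e_0(t)+\int_0^t\rho$. Then $|e|\le C\|g\|^2$, and (9) with $v=u_t$ gives
$$e(t)-e(s)\ge a_{\Omega_s}(u_t-u_s,u_t-u_s)+a_{S(s,t)}(u_t,u_t). \tag{10}$$
In particular $e$ is nondecreasing.

Fix $t$ at which $e$ and $e_0$ are differentiable and at which $A$ and $g$ have their restrictions as two-sided traces. Almost every $t$ qualifies.

*Step 1: the boundary values belong to $H^1(\Gamma_t)$.* Let $P_h=(\nabla u_t)^h$ on $\Gamma_t\times\,]-1,0[$. By (10), $\limsup\|P_h\|_{L^2}^2\le Ce'(t)$. The functions $(u_t)^h$ converge in $L^2$ to $u_t|_{\Gamma_t}$. Their gradients with respect to $\xi$ are the tangential parts of $P_h\,DX_{hr}=P_h(I+O(h))$. Hence
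$$u_t|_{\Gamma_t}\in H^1(\Gamma_t),\qquad\|\nabla_\Gamma u_t\|^2_{\Gamma_t}\le Ce'(t),$$
and every weak limit point of $P_h$ has tangential part $\nabla_\Gamma u_t$.

The map $b\to(A(b\otimes\nu))\nu$ is uniformly positive definite. So there is a unique matrix field $\gamma\in L^2(\Gamma_t)$ with tangential part $\nabla_\Gamma u_t$ and $(A\gamma)\nu=0$. Set
$$\ell=\int_{\Gamma_t}[A\gamma\cdot\gamma+c|u_t|^2-2g\cdot u_t]\,\theta\,d\Gamma .$$

*Step 2: estimates from the right.* For smooth $\psi$, extend $u_t$ to a function $v\in H^1(\Omega_{t+h})$ by
$$v(X_r(\xi))=u_t(\xi)+r\psi(\xi),\qquad\xi\in\Gamma_t,\quad0<r<h .$$
By (9),
$$e_0(t+h)-e_0(t)\le E_{S(t,t+h)}(v). \tag{11}$$
With $\psi=0$, Step 1 and (2.4) give, for all $h\le2-t$,
$$e(t+h)-e(t)\le Ch\,e'(t)+C\int_t^{t+h}\rho .$$
Lemma 1 and (10) prove (i) with $\omega_g=Ce'$.

For general $\psi$, the fields $(\nabla v)^h$ converge in $L^2(\Gamma_t\times\,]0,1[)$ to the field $P$ with tangential part $\nabla_\Gamma u_t$ and $PZ=\psi$. Divide (11) by $h$, let $h\to0$, and then let $\psi\to\gamma Z$ in $L^2(\Gamma_t)$. We obtain $e_0'(t)\le\ell$.

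*Step 3: the derivative from the left gives the trace.* By (9), $e_0(t)-e_0(t-h)\ge E_{S(t-h,t)}(u_t)$. Write $P_h=\gamma+(P_h-\gamma)$ and expand the quadratic term.

The cross term tends to zero. Indeed $A^h\gamma\to A\gamma$ strongly, every weak limit point of $P_h-\gamma$ has the form $b\otimes\nu$, and $(A\gamma)\nu=0$. Therefore
$$e_0'(t)\ge\ell+\alpha\limsup_{h\to0}\int_{-1}^0\!\int_{\Gamma_t}|P_h-\gamma|^2\theta\,d\Gamma\,dr .$$
Since $e_0'(t)\le\ell$, we conclude that $P_h\to\gamma$ in $L^2$. So $u_t$ is tame, and Proposition 2 is proved. □

**4. Shape derivative of the cost at almost every shape.** The null set in Proposition 2 depends on $g$, while the right-hand side of the adjoint equation depends on $t$. We remove this difficulty by a dyadic decomposition of Rademacher–Menshov type. The exponent $\beta$ makes it summable.

PROPOSITION 3. *Assume* (H1) *and* (H2). *Let $g_t\in L^2(\Omega_t)$, $0\le t\le1$, and assume that for some $\omega\in L^1(0,1)$,*
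$$\|g_t-g_s\|^2_{\Omega_s}\le\int_s^t\omega,\qquad0\le s<t\le1. \tag{1}$$
*Then $p_t=u_t[g_t]$ is tame for almost every $t$. Moreover the functions $t\to h^{-1}\|\nabla p_t\|^2_{S(t-h,t)}$, $0<h\le1$, are dominated by an equi-integrable family in $L^1(0,1)$.*

*Proof.* For $t\in\,]0,1]$ and $k\ge0$, let $I$ be the dyadic interval of length $2^{-k}$, closed on the right, which contains $t$. Let $t_k$ be its right endpoint. Put $\delta_I=g_1$ if $k=0$, and $\delta_I=g_{t_k}-g_{t_{k-1}}$ on $\Omega_{t_k}$ if $k\ge1$. Extend these functions by zero. They depend only on $I$, and (1) gives
$$\sum_{|I|=2^{-k}}\|\delta_I\|^2\le C. \tag{2}$$

Let $p_{k,t}=u_t[\delta_I]$. Since $g_{t_k}\to g_t$ in $L^2(\Omega_t)$, we have $p_t=\sum_kp_{k,t}$ in $H^1(\Omega_t)$. There are countably many $\delta_I$, so for almost every $t$ all the $p_{k,t}$ are tame. By (3.1),
$$h^{-1}\|\nabla p_{k,t}\|^2_{S(t-h,t)}\le N_k(t,h):=\frac1h\int_{t-h}^t\omega_{\delta_I}.$$

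For $\lambda>0$ we claim that
$$\big|\{t\in I:\sup_{0<h\le1}N_k(t,h)>\lambda\}\big|\le C|I|^\beta\|\delta_I\|^2/\lambda. \tag{3}$$
For the supremum over $h\le|I|$, apply the Hardy–Littlewood inequality to the restriction of $\omega_{\delta_I}$ to $I\cup(I-|I|)$, and use (3.1). For $h>|I|$, inequality (3.1) gives $N_k(t,h)\le C|I|^{\beta-1}\|\delta_I\|^2$, which implies the same bound.

Sum (3) over the intervals of length $2^{-k}$, with $\lambda=2^{-k\beta/2}$. By (2) and the Borel–Cantelli lemma,
$$\sum_k\sup_hN_k(t,h)^{1/2}<\infty\quad\text{for almost every }t.$$
For such $t$, the series $\sum_k(\nabla p_{k,t})^h$ converges in $L^2$, uniformly in $h$. So $\nabla p_t$ has a trace, equal to the sum of the traces of the terms. The linear boundary condition passes to the sum, and $p_t$ is tame.

For the last assertion, the Cauchy–Schwarz inequality gives
$$h^{-1}\|\nabla p_t\|^2_{S(t-h,t)}\le C\sum_k2^{k\beta/2}N_k(t,h). \tag{4}$$
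The integral of $N_k(\cdot,h)$ over $I$ is an average of the integrals of $\omega_{\delta_I}$ over translates of $I$. By (3.1) and (2),
$$\int_0^1N_k(t,h)\,dt\le C2^{-k\beta}. \tag{5}$$
So the tails of the series (4) are small in $L^1$, uniformly in $h$. Each single term is equi-integrable, being made of averages of translates of finitely many integrable functions. □

The main result can now be assembled.

THEOREM 1. *Assume* (H1)–(H3).

(i) *There is a set of full measure in $[0,1]$ such that, for every $t$ in this set, the state and the adjoint state on $\Omega_t$ are tame and, for every velocity field $V$,*
$$dJ(\Omega_t;V)=\int_{\Gamma_t}\big[F(x,y)+(cy-f)\cdot p+\varepsilon\,A\nabla y\cdot\nabla p\big]\,V(0)\cdot\nu\,d\Gamma. \tag{6}$$
*Here $\varepsilon=-1$ in case* (D) *and $\varepsilon=1$ in case* (N).

(ii) *The function $t\to J(\Omega_t)$ is absolutely continuous on $[0,1]$, and*
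$$J(\Omega_t)=J(\Omega_0)+\int_0^tdJ(\Omega_r;Z)\,dr. \tag{7}$$

*Proof.* The state is $y_t=u_t[f]$, and the adjoint state is $u_t[g_t]$ with $g_t=-F_z(\cdot,y_t)$. By (H3) and (3.1), condition (1) holds with $\omega=C\omega_f$. By Propositions 2 and 3, almost every $t$ is regular and has both states tame. These properties do not involve $V$, and Proposition 1(ii) gives (i).

By (2.6), (3.1), and Proposition 3, the quotients
$$t\to\frac{J(T_s(\Omega_t))-J(\Omega_t)}{s} \tag{8}$$
are dominated by an equi-integrable family as $s\to0$. Take $V=Z$, so that $T_s(\Omega_t)=\Omega_{t+s}$. Then (2.6) shows that $J(\Omega_t)$ is continuous in $t$. By (i) and Vitali's theorem, the quotients converge in $L^1$ to $dJ(\Omega_t;Z)$. Integrating them gives (7). □

The formula can also be integrated along deformations which are not monotone.

THEOREM 2. *Assume* (H1)–(H3), *and let $V$ be a velocity field of class $C^\infty$. For almost every $t\in[0,1]$, the function $s\to J(T_s(\Omega_t))$ is locally absolutely continuous. For each $s$ and almost every $t$, its derivative is given by* (6) *on the domain $T_s(\Omega_t)$, with $V(s)$ in place of $V(0)$.*

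*Proof.* For each $s$, the family $T_s(\Omega_t)$ satisfies (H1) with the image of $Z$ under $T_s$. The constants are locally uniform in $s$. Apply the preceding proof to this family.

Vitali's theorem for the quotients (8) shows that $s\to J(T_s(\Omega_\bullet))$ is everywhere differentiable as a map into $L^1(0,1)$. By (2.6), (3.1), (4), and (5), its derivative is locally bounded. So the map is the Bochner integral of its derivative.

Choose a jointly measurable version $D(s,t)$ of the derivative. By Fubini's theorem, for almost every $t$,
$$J(T_s(\Omega_t))=J(\Omega_t)+\int_0^sD(r,t)\,dr$$
for all rational $s$. Both sides are continuous in $s$, the left one by (2.6). □

*Remark* 4.1. The exceptional set cannot be removed. In case (D) take $m=1$, $c=0$, $f=1$, $F(x,z)=z$, and $A=a(|x|)I$. Let $\Omega_t$ be the ball of radius $e^t$ centered at the origin, and let $B_1$ be the unit ball. Then
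$$\nabla y=-\frac{x}{n\,a(|x|)},\qquad J(\Omega_t)=\frac{|B_1|}{n}\int_0^{e^t}\frac{r^{n+1}}{a(r)}\,dr .$$
Let $1/a=1+1_E$. Given any null set, $E$ can be chosen to have no density at any of its points (Goffman [1]). So the exceptional set can contain any prescribed null set.

*Remark* 4.2. In the same example, the state transported by dilation has gradient $-e^{2s}x/(n\,a(e^s|x|))$. If $0<|E\cap\,]0,1[\,|<1$, its difference quotients are unbounded in $L^2$. The material derivative then exists in $H^1$ for no $t\in[0,1]$.

*Remark* 4.3. The assertion on traces needs the symmetry of $A$. Kenig, Koch, Pipher, and Toro [1] give nonsymmetric planar coefficients, depending only on $x_1$, whose Poisson kernel on a horizontal line is not locally square integrable. By translation this happens on every horizontal line.

*Remark* 4.4. Two natural cases are not settled here. For traction-free elasticity, (3.10) controls only the strain in the layer, and Step 1 of § 3.3 no longer gives $u_t\in H^1(\Gamma_t)$. For costs which depend on $\nabla y$, the adjoint right-hand side need not belong to $L^2$, and the gain $\beta$ in (3.1) is lost.

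**5. Two further examples.**

**5.1. A nondifferentiable observation.** We now let the domain vary in the $L^1$ problem of Delfour and Zolésio [1, § 5]. Assume (H1) and (H2) in case (D), with $m=1$ and $A(x)\ge\alpha I$. For $y_d\in L^1(\mathbb R^n)$ let
$$J_1(\Omega)=\int_\Omega|y(\Omega)-y_d|\,dx .$$

When the flux $\mu_t$ of $u_t[g]$ has a density in $L^2(\Gamma_t)$, denote it by $k[g]$. By § 3.2, for a given $g$ this is so for almost every $t$, and the trace of $\nabla u_t[g]$ is then $-k[g]\,\nu/(A\nu\cdot\nu)$.

THEOREM 3. *Under these hypotheses, the following holds for almost every $t\in[0,1]$. The density $k[g]$ exists for all bounded measurable $g$. For every velocity field $V$,*
$$\lim_{s\to0^+}\frac{J_1(T_s(\Omega_t))-J_1(\Omega_t)}s=\operatorname*{Max}_{g\in\mathcal M}\int_{\Gamma_t}\Big[|y_d|+\frac{k[f]\,k[g]}{A\nu\cdot\nu}\Big]V(0)\cdot\nu\,d\Gamma, \tag{1}$$
*where $\mathcal M=\{g\in L^\infty(\Omega_t):|g|\le1,\ g\,(y-y_d)=|y-y_d|\}$.*

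*Proof.* Let $\mathcal D$ be the countable set of rational linear combinations of characteristic functions of rational boxes. Discard a null set of $t$ so that the following hold:

- the conclusions of § 3.2, for $f$, $|f|$, and all $g\in\mathcal D$;
- Theorem 1(i) for the costs $\int_\Omega gy\,dx$, $g\in\mathcal D$, with the right-hand sides $f$ and $|f|$;
- Theorem 1(i) for the cost $\int_\Omega|y_d|\,dx$.

We have $\mu_t(v)=\int_{\Omega_t}g\tilde v\,dx$, where $\tilde v$ solves the homogeneous equation with the boundary values of $v$. By the maximum principle, $\mu_t\ge0$ when $g\ge0$. So $k[g]$ exists for every bounded $g$, and $|k[g]|\le\|g\|_\infty k[1]$. If $g_j\to g$ boundedly a.e. in $\Omega_t$, then $k[g_j]\to k[g]$ weakly in $L^2(\Gamma_t)$.

Extend the states by zero and let $w_s=(y(T_s(\Omega_t))-y)/s$. By Theorem 1, for $g\in\mathcal D$,
$$\int gw_s\,dx\to\mathcal L(g):=\int_{\Gamma_t}\frac{k[f]\,k[g]}{A\nu\cdot\nu}\,V(0)\cdot\nu\,d\Gamma. \tag{2}$$

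Since $\Omega_{t-Cs}\subset T_s(\Omega_t)\subset\Omega_{t+Cs}$, the maximum principle applied to $f^+$ and $f^-$ gives
$$|w_s|\le\big(u_{t+Cs}[|f|]-u_{t-Cs}[|f|]\big)/s .$$
Let $K\Subset\Omega_t$ be a finite union of rational boxes. Theorem 1 with $V=Z$ then gives
$$\limsup_{s\to0^+}\int_{\mathbb R^n\setminus K}|w_s|\,dx\le C\int_{\Gamma_t}k[|f|]\;k[1-1_K]\,d\Gamma .$$
With $K=\emptyset$, this shows that $w_s$ is bounded in $L^1$. As $K$ increases to $\Omega_t$, the right-hand side tends to zero.

On each compact subset of $\Omega_t$, the function $w_s$ solves the homogeneous equation for small $s$. The interior estimates of De Giorgi and Moser therefore give local compactness. Together with (2), these facts show that $w_s$ converges in $L^1(\mathbb R^n)$ to a function $w$ which vanishes outside $\Omega_t$. By bounded approximation, $\int gw\,dx=\mathcal L(g)$ for every bounded $g$.

Finally,
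$$J_1(\Omega)=\int_{\mathbb R^n}\big(|y(\Omega)-y_d|-|y_d|\big)\,dx+\int_\Omega|y_d|\,dx .$$
The first term is a Lipschitz convex function of $y\in L^1$. Its derivative in the direction $w$ is $\operatorname{Max}_{g\in\mathcal M}\int gw\,dx$. This proves (1). □

**5.2. A nonlinear energy.** For the minimum of the energy along the family $\Omega_t$, linearity is not needed. Let $1<q<\infty$, $q'=q/(q-1)$, and $f\in L^{q'}_{\rm loc}$. Let $W(x,P)$ be measurable in $x$, convex and continuously differentiable in $P\in\mathbb R^{m\times n}$, and such that $\alpha|P|^q\le W(x,P)\le C|P|^q$. Define
$$\mathcal E(t)=\operatorname{Min}\Big\{\int_{\Omega_t}[W(x,\nabla\varphi)-f\cdot\varphi]\,dx:\varphi\in W_0^{1,q}(\Omega_t)\Big\}.$$
The flux of a minimizer $y$ is $\mu(v)=\int_{\Omega_t}[f\cdot v-W_P(x,\nabla y)\cdot\nabla v]\,dx$.

THEOREM 4. *Under these hypotheses and* (H1), *$\mathcal E$ is absolutely continuous on $[0,1]$. For almost every $t$, the flux of any minimizer has a density $k\in L^{q'}(\Gamma_t)$, and*
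$$\mathcal E'(t)=\operatorname*{Min}_{b\in L^q(\Gamma_t)}\int_{\Gamma_t}[W(x,-b\otimes\nu)-k\cdot b]\,Z\cdot\nu\,d\Gamma. \tag{3}$$

*Proof.* The function $\mathcal E$ is nonincreasing. Let $W^*$ be the conjugate of $W$ in $P$. Fix $t$ at which $\mathcal E$ is differentiable and at which $W(\cdot,P)$ and $W^*(\cdot,P)$ have their restrictions as two-sided $L^1$ traces for all rational $P$. Both integrands are locally Lipschitz in $P$, uniformly in $x$. So they pass to the limit in the layer as $F$ did in Proposition 1.

The competitor $y+\psi_{t,t+h}$ gives
$$\mathcal E'(t)\le-\mu(\psi)+\int_{\Gamma_t}W(x,-\psi\otimes\nu/\theta)\,\theta\,d\Gamma .$$
Thus $\mu(\psi)\le|\mathcal E'(t)|+C\|\psi\|^q_{L^q(\Gamma_t)}$ for all smooth $\psi$. So $k$ exists and $\|k\|_{L^{q'}}^{q'}\le C|\mathcal E'(t)|$. Letting $\psi\to\theta b$ proves the inequality $\le$ in (3).

Let $u$ be a minimizer on $\Omega_{t+h}$, and let $S=S(t,t+h)$. By convexity on $\Omega_t$,
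$$0\ge\mathcal E(t+h)-\mathcal E(t)\ge-\int_{\Gamma_t}k\cdot u\,d\Gamma+\int_S[W(x,\nabla u)-f\cdot u]\,dx. \tag{4}$$
Put $Y=\|\nabla u\|_{L^q(S)}$. By the $L^q$ form of (2.5), the right-hand side is at least $\alpha Y^q-CY(h^{1/q'}\|k\|_{L^{q'}}+h)$. Hence
$$\mathcal E(t)-\mathcal E(t+h)\le Ch|\mathcal E'(t)|+Ch,$$
and Lemma 1 applied to $-\mathcal E$ gives absolute continuity.

Inequality (4) also gives $Y^q=O(h)$, so that $\|u\|_{L^q(\Gamma_t)}=O(h)$ and $\|u\|_{L^q(S)}=o(h)$. For a smooth field $\Sigma$, insert $W(x,\nabla u)\ge\Sigma\cdot\nabla u-W^*(x,\Sigma)$ in (4) and integrate by parts. We get
$$\mathcal E'(t)\ge-\int_{\Gamma_t}W^*(x,\Sigma)\,\theta\,d\Gamma-C_t\|\Sigma\nu+k\|_{L^{q'}(\Gamma_t)},$$
with $C_t$ independent of $\Sigma$. By density this holds for all $\Sigma\in L^{q'}(\Gamma_t)$.

The minimum in (3) is attained at some $b$, by convexity and coercivity. Take $\Sigma=W_P(x,-b\otimes\nu)$. The Euler equation for $b$ is $\Sigma\nu+k=0$, and therefore $-W^*(x,\Sigma)=W(x,-b\otimes\nu)-k\cdot b$. This proves the inequality $\ge$ in (3). □
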